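# One Component at a Time: A Short Proof of Joint Optimality in Multimodal Disentanglement

Claude

*Autonomous unpublished manuscript*

## Abstract

The shared and unique representations of two modalities can be learned in two stages or through a single objective. Rizou, Frossard and Thanou proved that when Minimum Necessary Information (MNI) is attainable and the weights satisfy $\alpha\ge\lambda$, every two-stage solution maximizes their joint objective. We give a short, self-contained proof. One substitution turns the redundancy penalty into a conditional-information reward. Data processing then shows that an MNI shared representation is the best choice for *every* unique representation, and what is left to optimize is the second stage. The proof needs no auxiliary lemma. We also obtain the converse for $\alpha>\lambda$ and derive the companion bound for unattainable MNI in a few lines.

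## 1 Introduction

Paired modalities usually carry both common and private information, and a representation that keeps only the common part can lose what a downstream task needs [1]. Disentangled representation learning therefore encodes the two parts separately. Wang et al. [2] do this sequentially: they first fit the shared components, guided by the MNI criterion of Fischer [3], and then fit the unique ones. To handle many modalities, the RePercENT framework of Rizou et al. [4] trains all components together. Its main theorem [4, Theorem 1] says that the sequential solution is also optimal for the joint problem.

The difficulty is that the joint objective rewards a shared component for being informative and penalizes it for overlapping with a unique component. A less informative shared component might therefore score better. The proof in [4], the only one we know, excludes this by building a global upper bound from auxiliary unique objectives and modified shared objectives. It then checks that every inequality along the way is tight, using a separate lemma and Propositions 1 and 3 of [2]. This suggests a question:

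*Can the optimality of the shared component be read directly from the objective?*

It can, once the objective is written in the form of Eq. (7) below. Our contributions are:

- **A direct proof.** We prove the theorem under its original hypotheses, for general alphabets and arbitrary encoder classes, by replacing one component at a time.
- **No imported propositions.** The chain rule and data processing give the only inequalities. A single equality of posteriors does the work of the lemma in [4] and of Proposition 3 in [2].
- **A converse.** For $\alpha>\lambda$, the two problems have the same solutions. A one-bit example shows that the thresholds are exact.

Appendix A credits the ingredients that come from earlier work.

## 2 Problem formulation

The guarantees concern one pair of modalities $(i,j)$ at a time. We abbreviate the notation of [4] as
$$X=X_i,\qquad Y=X_j,\qquad \theta=(u,v,s,t)=(u_{ij},u_{ji},s_{ij},s_{ji}).$$
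Thus $u,s$ are the unique and shared components computed from $X$, and $v,t$ are those computed from $Y$.

> **Definition 2.1. Feasible representations.** All variables take values in standard Borel spaces and have joint law
> $$p(x,y)\,p(u\mid x)\,p(s\mid x)\,p(v\mid y)\,p(t\mid y).\tag{1}$$
> Each of the four encoders ranges over a prescribed class of Markov kernels, which may be unrestricted.

Eq. (1) is the Markov structure used in the proofs of [4]. As in those proofs, mutual informations are treated as finite. Appendix C.4 relaxes both conventions.

> **Definition 2.2. Minimum Necessary Information** [2, 3]. A shared representation $w$ is *MNI* if $I(w;X)=I(w;Y)=I(X;Y)$. MNI is *attainable* if some feasible $s$ and some feasible $t$ are MNI.

> **Problem Statement.** Show that optimizing $(s,t)$ first and $(u,v)$ afterwards produces a global maximizer of the joint objective.

## 3 Joint optimality, one component at a time

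We recall the two optimization problems, explain the substitution, and then state the guarantees.

### 3.1 Information criteria

**Joint objective.** For $\alpha,\beta>0$ and $\lambda\ge0$, Rizou et al. maximize
$$\mathcal J(\theta)=\alpha\big[\mathcal L_{s_i}(s)+\mathcal L_{s_j}(t)\big]+\mathcal L_{u_i}(u,t)+\mathcal L_{u_j}(v,s),\tag{2}$$
where
$$
\begin{aligned}
\mathcal L_{s_i}(s)&=I(s;Y)-\beta I(s;X\mid Y), &\qquad \mathcal L_{u_i}(u,t)&=I(u,t;X)-\lambda I(u;t),\\
\mathcal L_{s_j}(t)&=I(t;X)-\beta I(t;Y\mid X), & \mathcal L_{u_j}(v,s)&=I(v,s;Y)-\lambda I(v;s).
\end{aligned}\tag{3}
$$

**Step-by-step objective.** A point $\theta^*=(u^*,v^*,s^*,t^*)$ is a *step-by-step solution* if $s^*$ maximizes $\mathcal L_{s_i}$, $t^*$ maximizes $\mathcal L_{s_j}$, and $u^*,v^*$ respectively maximize
$$\mathcal L^o_{u_i}(u)=I(u,Y;X)-\lambda I(u;s^*),\qquad \mathcal L^o_{u_j}(v)=I(v,X;Y)-\lambda I(v;t^*).\tag{4}$$
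Its ideal value is
$$\mathcal J^o(\theta^*)=\alpha\big[\mathcal L_{s_i}(s^*)+\mathcal L_{s_j}(t^*)\big]+\mathcal L^o_{u_i}(u^*)+\mathcal L^o_{u_j}(v^*).$$

### 3.2 From a penalty to a reward

In Eq. (2), $u$ interacts only with $t$, and $v$ only with $s$. Hence $\mathcal J$ is the sum of
$$F(u,t)=\alpha\mathcal L_{s_j}(t)+\mathcal L_{u_i}(u,t)\tag{5}$$
and its mirror image under $(X,u,s)\leftrightarrow(Y,v,t)$. Since $u\perp t\mid X$, the chain rule gives
$$I(u;t)=I(X;t)-I(X;t\mid u),\qquad I(u,t;X)=I(u;X)+I(X;t\mid u).\tag{6}$$
Substituting both into Eq. (5) yields
$$\boxed{F(u,t)=I(u;X)+(\alpha-\lambda)\,I(X;t)+(1+\lambda)\,I(X;t\mid u)-\alpha\beta\,I(Y;t\mid X).}\tag{7}$$
When $\alpha\ge\lambda$, the terms involving $t$ no longer compete. Two of them reward information about $X$, and the last penalizes anything else. We will see that an MNI representation optimizes all three at once.

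### 3.3 Optimality guarantees

The first statement is the main theorem of [4].

> **Theorem 1.** *Sequential optima are joint optima:* Suppose that MNI is attainable and $\alpha\ge\lambda$. Then every step-by-step solution $\theta^*$ satisfies $\theta^*\in\arg\max_\theta\mathcal J(\theta)$.
>
> *Proof.* See Appendix C.1.

Without MNI, the shared components may miss some common information. Let $\delta_c$ be the information gap of [2]. The only property of it that we use is
$$I(X;Y)-I(s^*;Y)\le\delta_c,\qquad I(X;Y)-I(t^*;X)\le\delta_c.\tag{8}$$
The next statement is [4, Theorem 2].

> **Theorem 2.** *Near-optimality without MNI:* Let $\theta^*$ be a step-by-step solution satisfying Eq. (8). Then every maximizer $\hat\theta$ of $\mathcal J$ satisfies
> $$\mathcal J(\hat\theta)\ge\mathcal J^o(\theta^*)-2(1+\lambda)\delta_c.$$
>
> *Proof.* See Appendix C.2.

Eq. (7) also makes the equality case visible. Appendix C.3 uses it to prove the converse of Theorem 1.

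## 4 Limitations and future directions

Theorems 1 and 2 are due to Rizou et al. Our contribution is the proof and the converse. All statements concern exact mutual informations and global optima. They do not cover the contrastive and covariance losses used in training, and it would be useful to know whether those losses admit an analogue of Eq. (7).

## 5 Conclusion

Under attainable MNI, the joint problem can be solved in the sequential order because the best shared component does not depend on the unique one. After one substitution, this is an instance of data processing, and the hypothesis $\alpha\ge\lambda$ is the sign condition on a single coefficient.

## References

[1] P. P. Liang, Z. Deng, M. Ma, J. Zou, L.-P. Morency, and R. Salakhutdinov. Factorized contrastive learning: Going beyond multi-view redundancy. *NeurIPS*, 2023.

[2] C. Wang, S. Gupta, X. Zhang, S. Tonekaboni, S. Jegelka, T. Jaakkola, and C. Uhler. An information criterion for controlled disentanglement of multimodal data. *ICLR*, 2025. arXiv:2410.23996.

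[3] I. Fischer. The conditional entropy bottleneck. *Entropy*, 22(9):999, 2020.

[4] V. Rizou, P. Frossard, and D. Thanou. RePercENT: Scaling disentangled representation learning beyond two modalities. arXiv:2606.05109, 2026.

[5] Z. Pan, L. Niu, J. Zhang, and L. Zhang. Disentangled information bottleneck. *AAAI*, 2021. arXiv:2012.07372.

[6] H. Vo, M. Martínez-García, J. Fischer, and I. Valera. Aligned, yet distinct: Shared–private factorization of multimodal representations with formal guarantees. arXiv:2611.36054, 2026.

[7] I. Csiszár and J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Second edition, Cambridge University Press, 2011.

[8] P. Yi and Y.-C. Liang. Multimodal semantic communication using shared and unique representation decomposition. arXiv:2611.15357, 2026.

[9] Y. Polyanskiy and Y. Wu. *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

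## Appendix A. Supplementary Related Work

Pan et al. [5] analyze a related joint objective for supervised disentanglement by optimizing its terms separately. Wang et al. [2] treat two modalities and introduce the sequential criteria. More recently, Vo et al. [6] prove identifiability for a different, anchor-based objective.

The closest work is [4]. The coefficient $\alpha-\lambda$ already appears in its modified shared objectives, which are part of its upper bound. Here it appears in an exact expression for the objective, so we compare $t$ with $t^*$ directly.

The opening of Step 1 below reproves Proposition 1 of [2]. The posterior equality that follows is the usual first step of the classical double Markov argument [7, Problem 16.25], although we do not need the common variable that this argument constructs. Our proof of Theorem 2 keeps the two-term split of [4]. Its first estimate is Proposition 4 of [2], which we reprove. Its second is a leakage bound of the kind used in [4] and in [8, Appendix B].

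## Appendix B. Information Theory Background

We use the following textbook facts [9]. Each also holds with a further variable conditioned on throughout.

- **(I1)** $I(A;B)=\mathbb E\,D_{\mathrm{KL}}(P_{A\mid B}\,\|\,P_A)\ge0$, with equality if and only if $A\perp B$.
- **(I2)** Chain rule: $I(A,B;C)=I(A;C)+I(B;C\mid A)$.
- **(I3)** If $A\perp C\mid B$, then $I(B;C)=I(A;C)+I(B;C\mid A)$. In particular, $I(A;C)\le I(B;C)$ (data processing).

The two identities in Eq. (6) are (I3) and (I2). They remain true with $t$ replaced by $s$ or $Y$, since $u$ is conditionally independent of each of these given $X$.

## Appendix C. Proofs

### C.1 Proof of Theorem 1

By the symmetry noted after Eq. (5), it suffices to show that for all feasible $u$ and $t$,
$$F(u,t)\ \le\ F(u,t^*)\ \le\ F(u^*,t^*).\tag{9}$$

**Step 1: $s^*$, $t^*$ and $Y$ give the same posterior.** By (I3), $I(X;Y\mid s)=I(X;Y)-I(s;Y)$ and $I(X;s\mid Y)=I(s;X)-I(s;Y)$. So $s$ is MNI exactly when both conditional terms vanish, and
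$$\mathcal L_{s_i}(s)=I(X;Y)-I(X;Y\mid s)-\beta I(X;s\mid Y).$$
Since MNI is attainable, the maximizers of $\mathcal L_{s_i}$ are exactly the feasible MNI representations. The same holds for $\mathcal L_{s_j}$.

Consequently, each $w\in\{s^*,t^*\}$ satisfies $X\perp Y\mid w$ and $X\perp w\mid Y$. (For $t^*$, the second relation is part of Eq. (1).) Therefore
$$P_{X\mid w}=P_{X\mid w,Y}=P_{X\mid Y}\quad\text{almost surely.}$$
Applying the kernel $p(u\mid x)$ gives $P_{u\mid w}=P_{u\mid Y}$ as well. By (I1), these posteriors determine $I(X;w)$ and $I(u;w)$, whose difference is $I(X;w\mid u)$ by Eq. (6). Hence
$$\text{each of } I(X;w),\ I(u;w),\ I(X;w\mid u)\text{ is the same for } w=s^*,\,t^*,\,Y.\tag{10}$$

**Step 2: replace $t$ by $t^*$.** Since $t\perp(X,u)\mid Y$, data processing and Eq. (10) give
$$I(X;t)\le I(X;Y)=I(X;t^*),\qquad I(X;t\mid u)\le I(X;Y\mid u)=I(X;t^*\mid u).$$
Also $I(Y;t\mid X)\ge0=I(Y;t^*\mid X)$, because $t^*$ is MNI. As $\alpha\ge\lambda$, no term of Eq. (7) decreases when $t$ is replaced by $t^*$. This is the first inequality in Eq. (9).

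**Step 3: replace $u$ by $u^*$.** By Eqs. (6) and (10),
$$\mathcal L_{u_i}(u,t^*)=I(u;X)+I(X;Y\mid u)-\lambda I(u;s^*)=\mathcal L^o_{u_i}(u).$$
The right side is maximized by $u^*$, and the other term of $F(u,t^*)$ does not involve $u$. This is the second inequality in Eq. (9). ∎

### C.2 Proof of Theorem 2

Write $(u,v,s,t)$ for $\theta^*$. By Eq. (6),
$$\mathcal L^o_{u_i}(u)-\mathcal L_{u_i}(u,t)=\big[I(X;Y\mid u)-I(X;t\mid u)\big]+\lambda\big[I(u;t)-I(u;s)\big].$$
By Eq. (6) again, the first bracket equals
$$\big[I(X;Y)-I(X;t)\big]-\big[I(u;Y)-I(u;t)\big].$$
This is at most $\delta_c$, by Eq. (8) and data processing. For the second bracket, $u-X-Y-t$ is a Markov chain conditionally on $s$, so
$$I(u;t)-I(u;s)\le I(u;t\mid s)\le I(X;Y\mid s)=I(X;Y)-I(s;Y)\le\delta_c.$$
Add the mirror-image estimate. The shared terms of $\mathcal J^o$ and $\mathcal J$ coincide, so $\mathcal J^o(\theta^*)-\mathcal J(\theta^*)\le2(1+\lambda)\delta_c$. Finally, $\mathcal J(\hat\theta)\ge\mathcal J(\theta^*)$. ∎

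### C.3 Stronger form of exact optimality

> **Proposition 1.** Suppose that MNI is attainable, $\alpha>\lambda$, and a step-by-step solution $\theta^*$ exists. Then the maximizers of $\mathcal J$ are exactly the step-by-step solutions.

*Proof.* One inclusion is Theorem 1. For the other, let $\hat\theta$ maximize $\mathcal J$. Both inequalities in Eq. (9) are then equalities at $(\hat u,\hat t)$, and likewise in the mirror image.

Since $\alpha-\lambda>0$ and $\alpha\beta>0$, the first equality forces $I(X;\hat t)=I(X;Y)$ and $I(Y;\hat t\mid X)=0$. Thus $\hat t$ is MNI, and so is $\hat s$. By Step 1, both solve the first stage.

The second equality says that $\hat u$ maximizes $\mathcal L^o_{u_i}$. Eq. (10) holds for every first-stage solution, so this objective is unchanged when $s^*$ is replaced by $\hat s$. The same argument applies to $\hat v$. ∎

**The thresholds are exact for general encoder classes.** Let $X=Y$ be a fair bit. Leave the shared encoders unrestricted and allow only $u=v=X$. Eq. (7) becomes
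$$F(u,t)=\log2+(\alpha-\lambda)I(X;t),$$
and every step-by-step solution has $I(X;t^*)=\log 2$. A constant $t$ does strictly better if $\alpha<\lambda$, so Theorem 1 fails there. It ties if $\alpha=\lambda$, so Proposition 1 fails there.

### C.4 Remarks on the model

**Infinite informations.** Theorem 1 needs only $I(X;Y)<\infty$. The rearrangements leading to Eqs. (7) and (10) subtract only quantities bounded by $I(X;Y)$. The proof therefore gives $\mathcal J(\theta)\le\mathcal J(\theta^*)$ wherever $\mathcal J(\theta)$ is defined in the extended reals.

**Common encoder noise.** Theorem 1 also holds if $u$ may share noise with $s$, and $v$ with $t$, provided that independent resampling remains feasible. Let $\tilde u$ be drawn afresh from $p(u\mid X)$. Since $I(u;Y\mid s^*)\le I(X;Y\mid s^*)=0$, the chain rule and Eq. (10) give
$$I(u;s^*)\ge I(u;Y)=I(\tilde u;s^*).$$
So resampling cannot lower $\mathcal L^o_{u_i}$, and the same holds for $v$ and $\mathcal L^o_{u_j}$. It also leaves $\mathcal J$ unchanged, which reduces the claim to the model of Eq. (1).
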